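# KNOWN-ERROR RATES FOR VARYING COEFFICIENT MODELS WITH COVARIATE-DEPENDENT MEASUREMENT ERRORS THAT ARE NON-SMOOTH ONLY AT ZERO

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study a varying coefficient model whose index is seen only through two conditionally independent noisy measurements. The error distributions are unknown and may depend on the covariates, on unobserved characteristics and on the index. No continuity in the covariates or characteristics is needed. The errors must not predict the regression disturbance, and their distributions must be smooth except for a singularity of order $\alpha$ at zero, such as the kink of a Laplace density. Formally, their characteristic functions have a uniform tail expansion. We construct a closed-form kernel estimator that estimates no error distribution. If the coefficients, the design and the error distributions have $p$ derivatives in the index, it converges at the rate $n^{-p/(2p+2\alpha+1)}$ under moment and rank conditions. For $\alpha>1/2$ this rate is minimax optimal, even when all errors share one known distribution. Without smoothness of the design or errors in the index, a local polynomial version comes arbitrarily close to this exponent if the expansion is long enough. If the expansion is replaced by the usual two-sided bounds on the characteristic function, no estimator is uniformly consistent.

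## 1. INTRODUCTION

In the varying coefficient model of Hastie and Tibshirani (1993),
$$Y=X'\beta(W^*)+U,$$
the effects of the covariates $X\in\mathbb R^k$ are unknown functions of a scalar index $W^*$. Only one-dimensional smoothing is needed, whatever the value of $k$. Dong, Otsu and Taylor (2019), henceforth DOT, showed that this advantage survives classical measurement error in $W^*$. With $p$ derivatives and a known ordinary smooth error of order $\alpha$, their estimator has the rate
$$r_n=n^{-p/(2p+2\alpha+1)}.$$
With an unknown error distribution and a repeated measurement, their bound is at best $n^{-p/(2p+2\alpha+4+4\alpha_w)}$, where $\alpha_w$ is the order of decay of the characteristic function of $W^*$.

Both results give every individual the same error distribution. Validation studies often find that accuracy varies with individual characteristics and with the true value (Bound, Brown and Mathiowetz, 2001). The obvious remedy is to estimate an error distribution at each value of $X$. This brings back the $k$-dimensional smoothing that the model was chosen to avoid, and it is unavailable when accuracy depends on something unobserved.

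In this paper we show that the remedy is unnecessary for a large nonparametric class of errors. Each individual may have their own unknown pair of error distributions. These may be asymmetric, biased and dependent on $W^*$, and their characteristic functions may have zeros. The main restriction is that their only singularity is at zero, in the sense of a uniform tail expansion (Assumption OS). Laplace and gamma errors qualify, as does any well-behaved density with a single kink or jump at zero.

If the design and the error distributions are $p$ times differentiable in the index, our estimator attains the known-error rate $r_n$. This is the minimax rate when $\alpha>1/2$. With undersmoothing and a nondegenerate variance, ordinary sandwich standard errors are valid. With a longer expansion, the rate is attained without knowing $\alpha$. If smoothness in the index is dropped, the loss in the exponent tends to zero as the expansion lengthens. Finally, arbitrarily weak extra kinks away from zero rule out uniform consistency.

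The method rests on one observation. Local least squares stays valid when observations receive unknown nonnegative weights. So the attenuation caused by an individual's errors need not be undone. It only has to be made the same at every frequency. With two measurements, frequency $u$ of the index can be reached through any pair of frequencies $(s,-t)$ with $s-t=u$. The attenuation is then roughly proportional to $(st)^{-\alpha}$, which is constant along a hyperbola. We therefore place the kernel on hyperbolas. The remaining terms are symmetric in $s$ and $-t$, so a single Richardson extrapolation in $st$ removes them for all $u$ at once.

Deconvolution from repeated measurements has been developed by Li and Vuong (1998), Schennach (2004), Delaigle, Hall and Meister (2008), Kurisu and Otsu (2022), Chen and Zhang (2025) and Capitao-Miniconi, Gassiat and Lehéricy (2025). In these papers the error being removed is independent of the latent variable. Delaigle and Meister (2007, 2008) allow individual error distributions that are unrelated to the latent variable. Their optimal rates are for known or parametrically specified distributions. Zhao, Liu and Wang (2026) learn a conditional error distribution from replicates in another population. For normal errors with unknown individual variances, Stefanski, Novick and Devanarayan (2005) and McIntyre and Stefanski (2011) correct each observation by its own replicates. Their construction is the closest in form to ours, and it relies on normality.

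For nonclassical errors, Hu and Schennach (2008) prove identification under completeness, with measurements that are independent given the latent regressor. We use no completeness condition, and our errors may be dependent given $(X,W^*)$. Evdokimov and Zeleneev (2024) use approximations for small errors. Irregular features of the error distribution have also been exploited before. Black, Berger and Scott (2000) use agreeing reports, An and Hu (2012) use an atom at zero, and D'Haultfœuille and Février (2015) use moving supports. To our knowledge, the known-error rate has not previously been obtained for a nonparametric family of errors whose dependence on the covariates is unrestricted.

Section 2 gives the estimator and its optimality. Section 3 removes smoothness in the index, Section 4 gives the impossibility result, and Section 5 concludes. All proofs are in the appendices.

## 2. CASE OF SMOOTH DEPENDENCE ON THE INDEX

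**2.1. Setup and estimator.** We observe $(Y,X,W,W^r)$, where
$$Y=X'\beta(W^*)+U,\quad W=W^*+\epsilon,\quad W^r=W^*+\epsilon^r,\quad E[U|X,W^*,\epsilon,\epsilon^r]=0.\tag{2.1}$$
The target is $\beta(w^*)$ at a given point $w^*$. Let $Z$ consist of $X$ and any other individual characteristics, observed or not, and suppose $\epsilon$ and $\epsilon^r$ are independent given $(Z,W^*)$. Write
$$g(t)=E[e^{it\epsilon}|Z,W^*],\qquad g^r(t)=E[e^{it\epsilon^r}|Z,W^*],$$
and let $f^{\rm ft}(t)=\int e^{itx}f(x)dx$.

To see why $\beta$ is identified, suppose that $t^\alpha g(t)\to e^{i\theta}d_0$ and $t^\alpha g^r(t)\to e^{i\theta}d_0^r$ boundedly as $t\to\infty$. Here $\theta$, $d_0$ and $d_0^r$ are real functions of $(Z,W^*)$. Define
$$\omega=d_0d_0^r,\qquad S(w)=E[\omega XX'|W^*=w]f_{W^*}(w).$$
By dominated convergence, for every $u$,
$$\begin{aligned}\lim_{t\to\infty}t^{2\alpha}E[XX'e^{i(t+u)W-itW^r}]&=S^{\rm ft}(u),\\ \lim_{t\to\infty}t^{2\alpha}E[XYe^{i(t+u)W-itW^r}]&=(S\beta)^{\rm ft}(u).\end{aligned}\tag{2.2}$$
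Hence $\beta$ is identified wherever $S$ is nonsingular, and the weight $\omega$ need not be known.

A direct sample version of (2.2) uses two high frequencies and pays for both in variance. The following construction keeps their product of the order of one inverse bandwidth.

Fix an integer $q\ge2$ and a smooth probability density $\chi_0$ with compact support in $(1,2)$. Put $\chi(v)=(-v)^{q-1}\chi_0^{(q-1)}(v)/(q-1)!$. Integration by parts gives, for $\alpha\ge0$,
$$\int\chi(v)dv=1,\qquad\int\chi(v)v^{-m}dv=0\quad(1\le m\le q-1),\qquad\int\chi(v)v^\alpha dv>0.\tag{2.3}$$
Let $K$ be a real Schwartz function with $K^{\rm ft}$ supported in $[-1,1]$. Let $h$ be a bandwidth and $\Lambda>0$. With $\bar W_j=(W_j+W_j^r)/2$ and $D_j=(W_j-W_j^r)/2$, define the real number
$$\mathbb K_j=\frac1{2\pi}\int e^{iu(\bar W_j-w^*)}K^{\rm ft}(hu)\int_1^2\chi(v)(\Lambda v)^\alpha\cos\Big(D_j\sqrt{u^2+4\Lambda v}\Big)dv\,du.\tag{2.4}$$
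The inner integral takes the place of the reciprocal characteristic function in the usual deconvolution kernel. It uses only the two measurements of individual $j$.

In this section $\Lambda=1/h$, and $K^{\rm ft}$ is even, nonnegative and equal to one near zero. The estimator is
$$\hat\beta(w^*)=\hat S^{-1}\frac1n\sum_{j=1}^nX_jY_j\mathbb K_j,\qquad\hat S=\frac1n\sum_{j=1}^nX_jX_j'\mathbb K_j.\tag{2.5}$$
Here and below, an estimator is set to zero when its definition fails.

**2.2. Asymptotic properties.** Let $p\ge1$ and $q\ge2p$ be integers, and let $\alpha\ge0$ and $M\ge1$. Put $N=1+|X|^2+|X||U|$.

**Assumption M.** The sample $\{Y_j,X_j,W_j,W_j^r\}_{j=1}^n$ is i.i.d. from (2.1), and $\epsilon$ and $\epsilon^r$ are independent given $(Z,W^*)$. The function $\beta$ has continuous derivatives of orders $0,\dots,p$ bounded by $M$. Also $E[N^3]\le M$, and each $A\in\{W^*,W,W^r\}$ has a density with $E[N^3|A=y]f_A(y)\le M$.

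**Assumption OS.**

(1): For every value of $(Z,W^*)$ and all $t\ge1/3$,
$$g(t)=e^{i\theta}t^{-\alpha}\Big\{\sum_{l=0}^{q-1}d_l\,(i/t)^l+\eta(t)\Big\},\tag{2.6}$$
where $\theta$ and $d_l$ are real, $|d_l|\le M$, and $\eta$ is twice continuously differentiable with $|\eta^{(j)}(t)|\le Mt^{-q-j}$ for $j=0,1,2$. The same holds for $g^r$, with the same $\theta$ and its own $d_l^r$ and $\eta^r$. All these quantities are measurable functions of $(Z,W^*)$.

(2): $\omega\ge0$, and $\lambda_{\min}(S(w))\ge1/M$ for $|w-w^*|\le1/M$.

**Assumption D.** Given $Z=z$, the index has a density $f(w|z)$. As functions of $w$, the quantities $f(w|z)$, $d_l$ and $d_l^r$ have continuous derivatives of orders $0,\dots,p$ bounded by $M$. For $j\le2$ and $m\le p$, the derivatives $\partial_t^j\partial_w^m\eta$ and $\partial_t^j\partial_w^m\eta^r$ are continuous in $(t,w)$ and bounded by $Mt^{-q-j}$.

None of these conditions asks for continuity in $z$. If the errors are independent of $W^*$ given $Z$, Assumption D restricts only the design.

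Assumption OS (1) is a higher-order form of the condition that $|t|^\alpha g(t)$ converges, which DOT use for their known-error limit distribution. The following families satisfy it.

(a) *Differences of gamma variables.* Let $g(t)=(1-i\sigma_1t)^{-\alpha_1}(1+i\sigma_2t)^{-\alpha_2}$, with $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2=\alpha$. Then
$$t^\alpha g(t)=e^{i\pi(\alpha_1-\alpha_2)/2}(\sigma_1+i/t)^{-\alpha_1}(\sigma_2-i/t)^{-\alpha_2},$$
so (2.6) holds for every $q$. The scales may vary freely in a compact subset of $(0,\infty)$, across individuals and between the two measurements. Gamma, Laplace and asymmetric Laplace errors are special cases.

(b) *Densities that are smooth away from zero.* Let $\alpha$ be an integer and $m=\alpha+q+2$. Let the error have mass $J_{-1}$ at zero and otherwise a density $f$. Suppose $f$ is $C^m$ on each closed half-line, with $\int(1+x^2)|f^{(l)}(x)|dx$ uniformly bounded for $l\le m$. If $J_l$ is the jump of $f^{(l)}$ at zero, integration by parts gives
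$$g(t)=\sum_{l=-1}^{m-1}J_l\,(i/t)^{l+1}+(i/t)^m(f^{(m)})^{\rm ft}(t).$$
Thus (2.6) holds with $d_l=J_{\alpha-1+l}$ whenever $J_l=0$ for $l<\alpha-1$. An atom, a jump and a kink give $\alpha=0$, $1$ and $2$. The shape of $f$ is otherwise free.

Some individuals may have $\omega=0$, for example because their errors are normal. Assumption OS (2) only requires enough individuals with $\omega>0$ near $w^*$.

For the limit distribution we add a nondegeneracy condition.

**Assumption V.** For some $c>0$ and all Borel subsets $A$ of a neighbourhood of $(w^*,w^*)$, the smallest eigenvalue of $E[XX'U^2\,1\{(W,W^r)\in A\}]$ is at least $c$ times the area of $A$.

All convergence rates below are uniform over the distributions that satisfy the stated assumptions with the same constants.

**Theorem 1.** *Suppose Assumptions M, OS and D hold, $h\to0$ and $nh^{2\alpha+1}\to\infty$.*

*(i): It holds that*
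$$|\hat\beta(w^*)-\beta(w^*)|^2=O_p\big(n^{-1}h^{-(2\alpha+1)}+h^{2p}\big).$$
*In particular, $h=n^{-1/(2p+2\alpha+1)}$ gives the rate $r_n$.*

*(ii): For a fixed distribution that also satisfies Assumption V, if $nh^{2p+2\alpha+1}\to0$, then*
$$\sqrt n\,\hat\Sigma^{-1/2}\hat S\{\hat\beta(w^*)-\beta(w^*)\}\xrightarrow{d}N(0,I_k),$$
*where $\hat\Sigma=n^{-1}\sum_jX_jX_j'\{Y_j-X_j'\hat\beta(w^*)\}^2\mathbb K_j^2$.*

Part (i) is the bound that DOT obtain in their Theorem 1 for one known error distribution. Its exponent involves neither the dimension of $Z$ nor $\alpha_w$, and no relation between $p$ and $\alpha$ is needed. In part (ii), the sandwich formula needs no first-stage correction.

Our assumptions and those of DOT for unknown errors are not nested. They need no expansion and fix the location of the error by its mean. We fix it by the singularity.

The next result shows that neither homogeneity nor knowledge of the errors would improve the rate.

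**Theorem 2.** *Let $\alpha>1/2$ and let $M$ be large enough. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_P\ P\{|\check\beta-\beta(w^*)|\ge c\,r_n\}>0.$$
*The infimum is over all estimators and the supremum is over the distributions satisfying Assumptions M, OS and D. The bound remains true if $\epsilon$ and $\epsilon^r$ are known to be i.i.d. Gamma$(\alpha,1)$ and independent of $(Y,Z,W^*)$.*

The order $\alpha$ is the only unknown feature of the errors that enters (2.4), and it can be estimated. Let $\hat\varphi(t)$ be the average of $\cos(2tD_j)$ over the first half of the sample, and let $\tau=n^{1/(2q)}$. Define $b_l(a)$ by
$$\Pi_a(x)=\prod_{m=0}^{q-1}(x-2^{-2a-m})=\sum_{l=0}^qb_l(a)x^l.$$
Among the real zeros of $a\mapsto\sum_lb_l(a)\hat\varphi(2^l\tau)$, take one nearest to $-\log|\hat\varphi(\tau)|/(2\log\tau)$. Let $\hat\alpha$ be its positive part.

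**Theorem 3.** *Suppose Assumptions M, OS and D hold with $q\ge2p+2\alpha+1$. Compute (2.5) on the second half of the sample, with $\hat\alpha$ in place of $\alpha$ and $h=n^{-1/(2p+2\hat\alpha+1)}$. Then $|\hat\beta(w^*)-\beta(w^*)|=O_p(r_n)$.*

## 3. CASE OF UNRESTRICTED DEPENDENCE ON THE INDEX

**3.1. Setup and estimator.** We now drop Assumption D. The design and the error distributions may then be discontinuous in every argument, as when reporting behaviour changes at unknown thresholds of $W^*$.

We make two changes to the estimator. We fit a local polynomial, following the idea of Delaigle, Fan and Carroll (2009) of correcting each entry of the normal equations. We also move the hyperbolas slightly outwards, by taking $\Lambda=h^{-1-p/q}$.

Let $K$ be a Schwartz probability density with $K^{\rm ft}$ supported in $[-1,1]$. Let $\mathbb K_j^{(l)}$ be (2.4) with $x^lK(x)$ in place of $K(x)$. For $0\le l,m\le p-1$, define the blocks
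$$\hat{\mathbf S}_{lm}=\frac1n\sum_{j=1}^nX_jX_j'\mathbb K_j^{(l+m)},\qquad\hat{\mathbf T}_l=\frac1n\sum_{j=1}^nX_jY_j\mathbb K_j^{(l)}.$$
The estimator $\tilde\beta(w^*)$ consists of the first $k$ entries of $\hat{\mathbf S}^{-1}\hat{\mathbf T}$.

**3.2. Asymptotic properties.**

**Theorem 4.** *Suppose Assumptions M and OS hold, and let $h=n^{-1/(2p+2\alpha+1+2\alpha p/q)}$. Then*
$$|\tilde\beta(w^*)-\beta(w^*)|=O_p\big(n^{-p/(2p+2\alpha+1+2\alpha p/q)}\big).$$

In family (a), and in family (b) when derivatives of all orders are controlled, $q$ can be taken as large as we like. For every $\delta>0$ the rate $n^\delta r_n$ is then attainable, although $\beta$ is the only function assumed to be smooth in the index.

## 4. CASE OF SEVERAL SINGULARITIES

For a common error distribution, two-sided bounds on the characteristic function are the standard route to polynomial rates. They are not enough once the distribution depends on the covariates.

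**Theorem 5.** *Let $g_0$ be the characteristic function of any symmetric distribution, and let $\delta\in(0,1)$. There are $c>0$ and a class $\mathcal Q$ of distributions satisfying (2.1), with $k=1$, $X$ uniform on $[1,2]$ and $|Y|=1$, that has the following properties.*

*(a): The derivatives of each order of $\beta$ and of $f_{W^*|X}(\cdot|x)$ are bounded uniformly over $x$ and $\mathcal Q$. Also $f_{W^*}\ge c$ on $[-c,c]$.*

*(b): Given $X$, the two errors are i.i.d., symmetric and independent of $(W^*,U)$. Their characteristic function is $g_0(t)m_X(t)$, with $1-\delta\le m_X(t)\le1$ for all $t$.*

*(c): For every $n$ and every estimator $\check\beta$,*
$$\sup_{P\in\mathcal Q}P\{|\check\beta-\beta(0)|\ge c\}\ge1/2.$$

When $g_0$ is Laplace, the error densities in the proof have a dominant kink at zero and weak kinks at $\pm1$ and $\pm2$. Taking $g_0$ normal shows that two-sided supersmooth bounds are not enough either.

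## 5. CONCLUSION

When the error distributions are non-smooth only at zero, in the sense of Assumption OS, two measurements let a varying coefficient model keep its one-dimensional rate under arbitrary dependence of the errors on the covariates. With smooth dependence on the index and $\alpha>1/2$, the minimax rate equals that for a single known error distribution.

Several questions are left open. We have not shown that the small loss in Theorem 4 is necessary, or that $q\ge2p$ is the weakest condition for Theorem 1. The lower bound does not cover $\alpha\le1/2$. The constants depend on $q$ through $\chi$, and we have not studied finite-sample performance.

## APPENDIX A. PROOFS FOR SECTION 2

**Notation.** The letters $C$ and $c$ denote positive constants. In upper bounds they depend only on $(k,p,q,\alpha,M,K,\chi)$. We drop the subscript $j$ for a generic observation. Sums over $L$ run through $1,2,4,\dots$.

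To cover Theorem 3, we allow the factor $v^\alpha$ in (2.4) to be replaced by $v^a$, where $|a-\alpha|\le1$. We keep the factor $\Lambda^\alpha$, which cancels from the estimator. Lemmas 1–3 are in Appendix C.

**A.1. Proof of Theorem 1 (i).** Let $\phi$ be the constant one or a component of $\beta$. By Lemma 2,
$$E[\phi(W^*)\mathbb K|Z=z]=\int\phi(w)\omega(z,w)f(w|z)\frac1hK\Big(\frac{w^*-w}h\Big)dw+\frac{I(z)}{2\pi},$$
where
$$I(z)=\iint e^{iu(w-w^*)}K^{\rm ft}(hu)F(u,w)\,du\,dw,\qquad F(u,w)=\phi(w)f(w|z)\rho(u;z,w).$$
The kernel $K$ integrates to one and its higher moments vanish. By Taylor's theorem and Assumption D, the first term is $\phi(w^*)\omega(z,w^*)f(w^*|z)+O(h^p)$.

To bound $I(z)$, we may assume that $F$ has compact support in $w$. Indeed, multiplication by a smooth cutoff of width at least one preserves the derivative bounds used below, and the cutoff can be removed by dominated convergence. Integration by parts in $w$ gives
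$$I(z)=\iint e^{iu(w-w^*)}K^{\rm ft}(hu)(1+iu)^{-p}(1-\partial_w)^pF(u,w)\,du\,dw.$$
For each $w$, apply Lemma 3 to the integral in $u$. By (C.3) with $\Lambda=1/h$, we can take
$$B_L=CL^{-p}\{(hL)^q+h^{q/2}+|a-\alpha|\}.$$
Integrating over $w$ and using $q\ge2p$ yields
$$|I(z)|\le C\sum_{L\le2/h}B_L\le C(h^p+|a-\alpha|),$$
uniformly in $z$.

Now $X$ is a function of $Z$, and $E[XU\mathbb K]=0$ by (2.1). Under Assumption D, $S$ has the continuous version $S(w)=E[XX'\omega(Z,w)f(w|Z)]$. Therefore
$$|E[XX'\mathbb K]-S(w^*)|+|E[XY\mathbb K]-S(w^*)\beta(w^*)|\le C(h^p+|a-\alpha|).\tag{A.1}$$
Since $|XX'|+|XY|\le CN$, Lemma 1 shows that each entry of the two sample means in (2.5) has variance at most $C/(nh^{2\alpha+1})$. By Assumption OS (2), as long as $a-\alpha\to0$,
$$|\hat\beta(w^*)-\beta(w^*)|=O_p\big((nh^{2\alpha+1})^{-1/2}+h^p+|a-\alpha|\big).\tag{A.2}$$
Taking $a=\alpha$ completes the proof. $\square$

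**A.2. Proof of Theorem 1 (ii).** Let $\zeta=X\{Y-X'\beta(w^*)\}\mathbb K$ and $\Sigma_n=\mathrm{Var}(\zeta)$. Then $\hat S\{\hat\beta(w^*)-\beta(w^*)\}=n^{-1}\sum_j\zeta_j$ whenever $\hat S$ is invertible. By (A.1) and Lemma 1,
$$|E\zeta|\le Ch^p,\qquad E|\zeta|^2\le Ch^{-2\alpha-1},\qquad E|\zeta|^3\le Ch^{-3\alpha-2}.\tag{A.3}$$

We first bound $\Sigma_n$ from below. In (C.1), put $\Lambda=1/h$ and replace $\sigma$ by $\sigma/h$. By dominated convergence, $h^{\alpha+1}H(hx,y)$ tends to
$$H_\infty(x,y)=\frac1{2\pi}\int_0^3e^{-iy/\sigma}\int_1^2\chi(v)v^{\alpha+1}K^{\rm ft}(\sigma v)e^{i\sigma vx}dv\,d\sigma.$$
This function is continuous, and $H_\infty(0,0)=\frac12K(0)\int\chi(v)v^\alpha dv>0$ by (2.3). Lemma 1 also gives $h^{\alpha+1}|H(y,hx)|\le Ch/|y|$. Regarding $\mathbb K$ as a function of $(W-w^*,W^r-w^*)$, we obtain
$$h^{\alpha+1}\mathbb K(hx,y)\to\operatorname{Re}H_\infty(x,y)\qquad(y\ne0).$$

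Let $\lambda$ be a unit vector. Conditioning on $(X,W^*,\epsilon,\epsilon^r)$ and using Assumption V, for some $c_0>0$,
$$h^{2\alpha+1}\lambda'\Sigma_n\lambda\ge h^{2\alpha+1}E[(\lambda'X)^2U^2\mathbb K^2]\ge c\iint_{|x|,|y|\le c_0}\{h^{\alpha+1}\mathbb K(hx,y)\}^2dx\,dy.$$
By Fatou's lemma, the right side has a positive lower limit. So all eigenvalues of $\Sigma_n$ are of exact order $h^{-2\alpha-1}$.

By (A.3), the Lyapunov ratio is $O((nh)^{-1/2})=o(1)$, and $\sqrt n\,\Sigma_n^{-1/2}E\zeta\to0$. Hence $n^{-1/2}\Sigma_n^{-1/2}\sum_j\zeta_j\to_dN(0,I_k)$.

It remains to show that $h^{2\alpha+1}(\hat\Sigma-\Sigma_n)\to_p0$. The inequality of von Bahr and Esseen (1965) states that $E|\sum_j\xi_j|^{3/2}\le2\sum_jE|\xi_j|^{3/2}$ for independent centred variables. With (A.3), it shows that each entry of $h^{2\alpha+1}(n^{-1}\sum_j\zeta_j\zeta_j'-E\zeta\zeta')$ has absolute moment of order $3/2$ at most $C(nh)^{-1/2}$. Also $E\zeta\zeta'-\Sigma_n=O(h^{2p})$. Finally, replacing $\beta(w^*)$ by its consistent estimator changes $n^{-1}\sum_j\zeta_j\zeta_j'$ by
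$$o_p(1)\,n^{-1}\sum_jN_j^2\mathbb K_j^2=o_p(h^{-2\alpha-1}).\qquad\square$$

**A.3. Proof of Theorem 2.** By translation, take $w^*=0$. Let $Z=X$, where $X_1=1$ and the other entries are independent random signs. Let $W^*$ be independent of $X$ with the standard normal density $f_0$. Let the errors have the Gamma$(\alpha,1)$ density $f$. Let $Y\in\{-1,1\}$ have conditional mean $\beta_1(W^*)$, with all other coefficients zero.

Choose a smooth $\psi$ with compact support in $(-1,1)$, with $\psi(0)\ne0$ and with vanishing moments of orders $0,\dots,\lceil\alpha\rceil$. Put $h=n^{-1/(2p+2\alpha+1)}$. We compare $\beta_1=0$ with $\beta_1=\Delta$, where
$$\Delta(w)f_0(w)e^{3w/2}=\kappa h^p\psi(w/h).$$
For a small constant $\kappa>0$ and large $M$, both models satisfy the assumptions. Moreover $|\Delta(0)|$ is a positive multiple of $r_n$.

The chi-squared divergence for one observation is $\iint A^2/B$, where
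$$A(y)=\int\Delta(w)f_0(w)f(y_1-w)f(y_2-w)dw$$
and $B$ is the same integral without $\Delta$. The function $A$ vanishes unless $y_1,y_2>-1$. For such $y$, restrict the integral defining $B$ to $[-3,-2]$. Since $f(x)\ge ce^{-3x/2}$ for $x\ge1$, this gives $B(y)\ge ce^{-3(y_1+y_2)/2}$.

The Fourier transform of $A(y)e^{3(y_1+y_2)/4}$ is
$$\kappa h^{p+1}\psi^{\rm ft}(h(s+t))\,(1/4-is)^{-\alpha}(1/4-it)^{-\alpha}.$$
Because $2\alpha>1$, we have $\int(1+|s|)^{-2\alpha}(1+|u-s|)^{-2\alpha}ds\le C|u|^{-2\alpha}$. Plancherel's identity now gives
$$\iint A^2/B\le Ch^{2p+2}\int|\psi^{\rm ft}(hu)|^2|u|^{-2\alpha}du\le Ch^{2p+2\alpha+1}=C/n.$$
The divergence between the two samples is therefore bounded. For two distributions with bounded chi-squared divergence, the larger error probability of any test is bounded away from zero (Tsybakov, 2009, Theorem 2.2). Applying this to the test that selects the value of $\beta(0)$ nearer to $\check\beta$ proves the theorem. $\square$

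**A.4. Proof of Theorem 3.** By (2.6), as $t\to\infty$,
$$E\hat\varphi(t)=\operatorname{Re}E[g(t)\overline{g^r(t)}]=t^{-2\alpha}\Big\{\sum_{m=0}^{q-1}\gamma_mt^{-m}+O(t^{-q})\Big\},$$
with bounded $\gamma_m$ and $\gamma_0=E\omega$. Assumption OS (2) gives $E[\omega|X|^2]\ge2/M^2$. Since $\omega\le M^2$ and $E|X|^4\le M$, the Cauchy–Schwarz inequality gives $\gamma_0\ge c$.

Put $\delta_n=\tau^{-q}+\tau^{2\alpha}n^{-1/2}$. Then $\delta_n\le2n^{\alpha/q-1/2}=o(r_n)$, because $q\ge2p+2\alpha+1$. As $\hat\varphi(t)$ has variance $O(1/n)$, we have $\tau^{2\alpha}\hat\varphi(\tau)=\gamma_0+o_p(1)$. So $-\log|\hat\varphi(\tau)|/(2\log\tau)\to_p\alpha$.

On the interval $|a-\alpha|\le1/4$,
$$F_n(a):=\tau^{2\alpha}\sum_lb_l(a)\hat\varphi(2^l\tau)=\sum_{m=0}^{q-1}\gamma_m\tau^{-m}\Pi_a(2^{-2\alpha-m})+O_p(\delta_n),$$
where the remainder is bounded in the $C^1$ norm. Every term of the last sum vanishes at $a=\alpha$, so $F_n(\alpha)=O_p(\delta_n)$. Also $F_n(a)-\gamma_0\Pi_a(2^{-2\alpha})\to_p0$ in $C^1$.

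The function $a\mapsto\Pi_a(2^{-2\alpha})$ has a simple zero at $\alpha$ and no other zero in the interval. Thus, with probability tending to one, $F_n$ has exactly one zero there, and it lies within $O_p(\delta_n)$ of $\alpha$. This is the zero selected, so $\hat\alpha-\alpha=o_p(r_n)$.

In particular, $hn^{1/(2p+2\alpha+1)}\to_p1$. Condition on the first half of the sample and apply (A.2) with $a=\hat\alpha$. $\square$

## APPENDIX B. PROOFS FOR SECTIONS 3 AND 4

**B.1. Proof of Theorem 4.** Here $a=\alpha$ and $h^{-1}\le\Lambda\le h^{-2}$. Apply Lemmas 2 and 3 to the kernel $x^lK(x)$, for $l\le2p-2$. With $x=(w^*-W^*)/h$,
$$\big|E[\mathbb K^{(l)}|Z,W^*]-h^{-1}x^lK(x)\big|\le C\sum_{L\le2/h}\Big(\frac{L+\sqrt\Lambda}\Lambda\Big)^q\frac L{(1+L|W^*-w^*|)^2}.$$
As a function of $W^*$, the right side has Lebesgue integral at most
$$C\{(h\Lambda)^{-q}+\Lambda^{-q/2}\log(2/h)\}\le Ch^p.$$
Since $\beta$ and $E[|X|^2|W^*=w]f_{W^*}(w)$ are bounded,
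$$\begin{aligned}E\hat{\mathbf S}_{lm}&=\int x^{l+m}K(x)S(w^*-hx)dx+O(h^p),\\ E\hat{\mathbf T}_l&=\int x^lK(x)S(w^*-hx)\beta(w^*-hx)dx+O(h^p).\end{aligned}$$

Let $\vartheta$ have blocks $\vartheta_m=(-h)^m\beta^{(m)}(w^*)/m!$. As $S$ is bounded, Taylor's theorem gives $E\hat{\mathbf T}-E\hat{\mathbf S}\,\vartheta=O(h^p)$.

The matrix $S(w)$ is positive semidefinite because $\omega\ge0$. For $h\le1/M$ and vectors $c_0,\dots,c_{p-1}\in\mathbb R^k$, the quadratic form of the leading term of $E\hat{\mathbf S}$ is therefore at least
$$\frac1M\int_{-1}^1K(x)\Big|\sum_mc_mx^m\Big|^2dx\ge c\sum_m|c_m|^2.$$
The last step uses that $K$ is analytic, hence positive almost everywhere.

By Lemma 1, each entry of $\hat{\mathbf S}$ and $\hat{\mathbf T}$ has variance at most $C\Lambda^{2\alpha}/(nh)=Ch^{2p}$. It follows that $\hat{\mathbf S}^{-1}\hat{\mathbf T}-\vartheta=O_p(h^p)$, and the first block gives the claim. $\square$

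**B.2. Proof of Theorem 5.** Call $m$ *admissible* if it is the characteristic function of a symmetric distribution on $\{0,\pm1,\pm2\}$ with mass at least $1-\delta/2$ at zero. Then $1-\delta\le m\le1$.

*Step 1: a linear relation.* Positive multiples of admissible functions contain an open subset of $\mathcal E=\operatorname{span}\{1,\cos t,\cos2t\}$. A quadratic form that vanishes on an open set is zero. Hence the products $m(s)m(t)$ span the symmetric elements of $\mathcal E\otimes\mathcal E$.

Put $\xi=e^{i(s+t)}$. Multiplying the identity
$$1+\cos2s+\cos2t+\cos2(s+t)=4\cos s\cos t\cos(s+t)$$
by $2\xi^2$ gives
$$1=4\cos s\cos t\,(\xi+\xi^3)-2(1+\cos2s+\cos2t)\xi^2-\xi^4.$$
The coefficient of each power of $\xi$ is a symmetric element of $\mathcal E\otimes\mathcal E$. So there are finitely many admissible $m_l$, integers $j_l\in\{1,2,3,4\}$ and real numbers $\lambda_l$, indexed by $l\ge1$, such that
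$$1=\sum_{l\ge1}\lambda_l\,e^{ij_l(s+t)}m_l(s)m_l(t).\tag{B.1}$$
Setting $s=t=0$ shows that $\sum_l\lambda_l=1$. Add the index $l=0$, with $j_0=0$ and $m_0=1$.

*Step 2: two equivalent mixtures.* Let $V$ have a smooth density that is supported in $[-1/4,1/4]$ and positive at zero. An individual of type $l$ has $W^*=j_l+V$, and has i.i.d. errors with characteristic function $g_0m_l$ that are independent of $(V,Y)$. Let $Q_l$ be the law of $(W,W^r)$ for type $l$. By (B.1), $Q_0=\sum_{l\ge1}\lambda_lQ_l$.

Let $\nu$ be the uniform distribution on the types. Define $\tilde\nu_0=\nu_0+\kappa$ and $\tilde\nu_l=\nu_l-\kappa\lambda_l$ for $l\ge1$, with $\kappa>0$ small enough that $\tilde\nu$ is a probability distribution. Then $\sum_l\nu_lQ_l=\sum_l\tilde\nu_lQ_l$.

Take a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Pair $\nu$ with $\beta=b\psi$ and $\tilde\nu$ with $\beta=\tilde b\psi$, where $b=1/2$ and $\tilde b=b\nu_0/\tilde\nu_0$. Let $Y\in\{-1,1\}$ have conditional mean $X\beta(W^*)$.

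If the type is drawn from $\nu$ independently of $X$, then
$$P\{Y=y,\ (W,W^r)\in A\,|\,X\}=\tfrac12\sum_l\nu_lQ_l(A)+\tfrac12yXb\nu_0Q_0(A).$$
This is unchanged when $(\nu,b)$ is replaced by $(\tilde\nu,\tilde b)$.

*Step 3: making the type a function of $X$.* Divide $[1,2]$ into $J$ equal cells and assign one type to each cell. Let $\mathcal Q$ contain all the resulting models, for all $J$, in which $\beta\in\{b\psi,\tilde b\psi\}$ and a share of at least $\nu_0/2$ of the cells has type zero. These models satisfy (a) and (b).

Consider two priors. The first uses $b$ and draws the cell types independently from $\nu$. The second uses $\tilde b$ and $\tilde\nu$. Both give $\mathcal Q$ probability tending to one as $J\to\infty$.

Given that $X_1,\dots,X_n$ fall in distinct cells, Step 2 shows that the sample has the same law under both priors. The total variation distance is therefore at most $n^2/J$. For $c\le(b-\tilde b)/2$, the two probabilities of $\{|\check\beta-\beta(0)|\ge c\}$ sum to at least $1-n^2/J$. Letting $J\to\infty$ proves (c). $\square$

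## APPENDIX C. LEMMAS

In this appendix $h\le1$, $h^{-1}\le\Lambda\le h^{-2}$ and $|a-\alpha|\le1$. The kernel $K$ is any real Schwartz function with $K^{\rm ft}$ supported in $[-1,1]$. Put
$$R=\sqrt{u^2+4\Lambda v},\qquad s=\frac{R+u}2,\qquad t=\frac{R-u}2.$$
Then $s-t=u$, $st=\Lambda v$, and
$$e^{iu\bar W}\cos(RD)=\tfrac12\{e^{i(sW-tW^r)}+e^{i(sW^r-tW)}\}.\tag{C.0}$$
For $|u|\le1/h$ and $v\in[1,2]$, we have $\max(s,t)\le R\le3/h$ and $\min(s,t)\ge\Lambda/R\ge1/3$.

**Lemma 1.** *Let $y_1=W-w^*$ and $y_2=W^r-w^*$. Then $\mathbb K=\operatorname{Re}H(y_1,y_2)+\operatorname{Re}H(y_2,y_1)$, where*
$$H(y_1,y_2)=\frac{\Lambda^\alpha}{2\pi}\int_0^{3/h}e^{-i\Lambda y_2/\sigma}\int_1^2\chi(v)v^{a+1}K^{\rm ft}\Big(h\sigma v-\frac{h\Lambda}\sigma\Big)e^{i\sigma vy_1}dv\,d\sigma.\tag{C.1}$$
*Moreover $|H(y_1,y_2)|\le C\Lambda^\alpha/(h+|y_1|)$. Under Assumption M, $E|N\mathbb K|^m\le C\Lambda^{m\alpha}h^{1-m}$ for $m=2,3$.*

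*Proof.* The map $(s,t)\mapsto(u,v)$ is a diffeomorphism from $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$, with Jacobian $s/\Lambda+t/\Lambda$. Insert (C.0) into (2.4), change variables, and split the Jacobian into its two terms. Exchanging $s$ and $t$ shows that the part containing $t/\Lambda$ is the complex conjugate of the part containing $s/\Lambda$.

In the latter, substitute $s=\sigma v$ and $t=\Lambda/\sigma$, so that $(s/\Lambda)ds\,dt=v\,d\sigma\,dv$. On the support of the integrand, $\sigma\le s\le3/h$. This proves the representation.

Since $h\sigma\le3$, the factor multiplying $e^{i\sigma vy_1}$ in (C.1) has two uniformly bounded derivatives in $v$. It also has compact support in $(1,2)$. The inner integral is therefore at most $C(1+\sigma|y_1|)^{-2}$ in modulus. Integrating over $\sigma$ gives the bound on $H$.

The moment bounds follow from Assumption M and $\int(h+|y|)^{-m}dy\le Ch^{1-m}$. $\square$

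**Lemma 2.** *Under Assumptions M and OS (1),*
$$E[\mathbb K|Z,W^*]=\frac\omega hK\Big(\frac{w^*-W^*}h\Big)+\frac1{2\pi}\int e^{iu(W^*-w^*)}K^{\rm ft}(hu)\rho(u;Z,W^*)du,\tag{C.2}$$
*where, for $|u|\le1/h$, $j\le2$ and $m=0$,*
$$|\partial_u^j\partial_w^m\rho(u;z,w)|\le\frac C{(1+|u|)^j}\Big\{\Big(\frac{|u|+\sqrt\Lambda}\Lambda\Big)^q+|a-\alpha|\Big\}.\tag{C.3}$$
*If Assumption D also holds, (C.3) holds for all $m\le p$.*

*Proof.* Let $P(x)=\sum_{l<q}d_lx^l$ and $G(t)=P(i/t)+\eta(t)$, and define $P^r$ and $G^r$ likewise. By (C.0), conditional independence and $st=\Lambda v$,
$$(\Lambda v)^\alpha E[e^{iu\bar W}\cos(RD)|Z,W^*]=e^{iuW^*}\Gamma,\qquad\Gamma=\tfrac12\{G(s)\overline{G^r(t)}+G^r(s)\overline{G(t)}\}.$$
Let $\Gamma_0$ be $\Gamma$ with $\eta$ and $\eta^r$ set to zero. Because $P$ and $P^r$ have real coefficients,
$$\Gamma_0=\tfrac12\{P(x_1)P^r(x_2)+P^r(x_1)P(x_2)\},\qquad x_1=i/s,\quad x_2=-i/t.$$
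This is a symmetric polynomial of degree at most $q-1$ in each variable. It is therefore a polynomial of total degree at most $q-1$ in
$$x_1+x_2=-\frac{iu}{\Lambda v}\qquad\text{and}\qquad x_1x_2=\frac1{\Lambda v}.$$
For fixed $u$, it is thus a polynomial in $1/v$ of degree at most $q-1$, with constant term $\omega$. By (2.3), $\int\chi(v)\Gamma_0\,dv=\omega$ for every $u$. Fourier inversion gives (C.2), with
$$\rho=\int\chi(v)(\Gamma-\Gamma_0)dv+\int\chi(v)(v^{a-\alpha}-1)\Gamma\,dv.$$

For fixed $v$, we have $\partial_us=s/R$, $\partial_ut=-t/R$ and $|\partial_uR|\le1$. Hence $\partial_u$ acts on functions of $(s,t)$ as $R^{-1}(s\partial_s-t\partial_t)$.

For $t\ge1/3$ and $j\le2$, Assumption OS (1) gives $|(t\partial_t)^jP(i/t)|\le C$ and $|(t\partial_t)^j\eta(t)|\le Ct^{-q}$, and likewise for $P^r$ and $\eta^r$. Every term of $\Gamma-\Gamma_0$ contains $\eta$ or $\eta^r$, and $\min(s,t)\ge\Lambda/R$. Therefore
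$$|\partial_u^j\Gamma|\le CR^{-j},\qquad|\partial_u^j(\Gamma-\Gamma_0)|\le CR^{-j}(R/\Lambda)^q.$$
Under Assumption D, Leibniz's rule gives the same bounds after up to $p$ derivatives in $w$. Since $c(1+|u|)\le R\le C(|u|+\sqrt\Lambda)$ and $|v^{a-\alpha}-1|\le C|a-\alpha|$, (C.3) follows. $\square$

**Lemma 3.** *Let $b\in C^2(\mathbb R)$ vanish outside $[-1/h,1/h]$. Suppose that, for each $L\in\{1,2,4,\dots\}$ and $j\le2$, we have $|b^{(j)}(u)|\le B_LL^{-j}$ whenever $L/2\le\max(|u|,1)\le2L$. Then, for all $x$,*
$$\Big|\int e^{iux}b(u)du\Big|\le C\sum_{L\le2/h}\frac{B_LL}{(1+L|x|)^2}.$$

*Proof.* Take a smooth dyadic partition of unity $\{\phi_L\}$, with $\phi_L$ supported in the stated range and $|\phi_L^{(j)}|\le CL^{-j}$. The product $\phi_Lb$ vanishes for $L>2/h$. For the other values of $L$, the integral of $e^{iux}\phi_L(u)b(u)$ is at most $CB_LL$ in modulus. After two integrations by parts, it is also at most $CB_LL^{-1}x^{-2}$. Summing over $L$ gives the result. $\square$
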